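# Gradient synchronization for noisy functional data: minimax rates near Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient synchronization measures for how long two random curves move in the same direction, and its fluctuation counts how often this changes. With exact measurements, Chen et al. (2024) obtain root-$n$ inference for both population means when each of $n$ subjects is measured at $J\gg n^{1/2}$ times. We study equispaced measurements with independent Gaussian errors of known variance. Suppose that the derivatives of the curves have sub-Gaussian Hölder smoothness $s>2$ and satisfy a small-ball condition of Kac–Rice type, and put $r_J=J^{-s/(2s+3)}(\log J)^{-1/2}$. We estimate the two means with errors of order $n^{-1/2}+r_J^{3/2}$ and $n^{-1/2}+r_J$. For non-integer $s$ and $n$ at most polynomial in $J$, these orders are minimax, even over the laws whose density with respect to a known Matérn law is within $\varepsilon$ of one. Near any centred Gaussian law in these classes that allows a single pair of extrema to be created, root-$n$ estimation requires $J\gtrsim n^{2/3}/\log n$ and $J\gtrsim n/\log n$, respectively. These thresholds are exact near the simulation model of Chen et al., although a bounded $J$ suffices there under exact normality.

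**Keywords:** deconvolution, functional data analysis, Kac–Rice formula, local extrema, measurement error, minimax lower bound

## 1 Introduction

Measures of association for functional data are usually defined for smooth trajectories, whereas the data are noisy values on a grid. The difference matters most when the measure involves derivatives. Motivated by brain connectivity, Chen et al. (2024) introduced gradient synchronization (GS), the time average of $\operatorname{sign}\{X'(t)Y'(t)\}$, and gradient synchronization fluctuation (GSF), the number of sign changes of $X'Y'$. Their central limit theorems for the population means, pGS and pGSF, assume exact measurements and a mesh of order $o(n^{-1/2})$. Their simulations show that noise damages the estimators and that filtering helps. We ask how far the theory can be extended to noisy data by any method.

For mean and covariance functions, noise does not affect the rate once the number of measurements per subject exceeds a small power of $n$ (Cai & Yuan, 2011; Zhang & Wang, 2016). Zeros and extrema of a single regression curve were studied by Müller (1985). The closest methods come from deconvolution of a scalar distribution (Fan, 1991; Hall & Lahiri, 2008), including its small-noise version (Jochmans & Weidner, 2024), and from nonsmooth functionals of one Gaussian mean (Lepski et al., 1999; Cai & Low, 2011; Han et al., 2020). We know of no minimax result under noise for pGS or for the mean number of extrema of a random curve.

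Under the assumptions of Corollary 1(b), root-$n$ estimation is possible exactly when $J$ is at least of the following order.

| Model | pGS | pGSF |
|---|---|---|
| Derivatives of smoothness $s>2$ | $(n^{2/3}/\log n)^{1+3/(2s)}$ | $(n/\log n)^{1+3/(2s)}$ |
| Known finite basis | $n^{2/3}/\log n$ | $n/\log n$ |

Thus no degree of smoothness restores the condition $J\gg n^{1/2}$. At finite smoothness, pGSF needs more measurements per subject than there are subjects.

The obstruction is the creation of a pair of extrema. Heuristically, the data resolve the distribution of the heights of $X'$ down to a scale $r_J$. With probability of order $r_J$, the derivative has a local minimum within $r_J$ of zero. Whether this minimum dips below zero changes GSF by two and GS by about $r_J^{1/2}$. This explains the exponents $1$ and $3/2$. The lower bound realizes this effect at all locations in an interval, by one bounded reweighting of a given Gaussian law that the data cannot detect.

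Section 2 gives the model and the estimators, and Section 3 states the results. Section 4 treats two examples, and Section 5 is a discussion. The proofs are in the Appendix.

## 2 Gradient synchronization under measurement error

### 2.1 From exact to noisy measurements

Let $(X,Y)$ be random curves on $[0,1]$ with law $P$, and write $U=X'$ and $V=Y'$. Following Chen et al. (2024), let
$$R=\int_0^1\operatorname{sign}\{U(t)V(t)\}\,dt,\qquad Z=\#\{\text{sign changes of }UV\text{ in }(0,1)\}.$$
The targets are $\rho=\mathbb ER$ and $\zeta=\mathbb EZ$. For independent copies $(X_i,Y_i)$, $i=1,\dots,n$, we observe
$$X_{ij}=X_i(t_j)+e_{ij},\qquad Y_{ij}=Y_i(t_j)+e'_{ij},\qquad t_j=j/J,\quad j=0,\dots,J.$$
The errors are independent $N(0,\sigma^2)$ variables, independent of the curves, and $\sigma>0$ is known.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|_\infty$ for the supremum over $[0,1]$, and $\langle x\rangle=1+|x|$. Put
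$$W=1+\sum_{k=1}^3\big(\|X^{(k)}\|_\infty+\|Y^{(k)}\|_\infty\big).$$
For $s\in(2,\infty]$, let $\mathcal P(s,M)$ be the class of laws that satisfy the following two assumptions.

**(B1)** If $s<\infty$, the paths have $q=\lceil s\rceil$ continuous derivatives, and
$$\|X^{(q)}(t)-X^{(q)}(t')\|_p\le M\sqrt p\,|t-t'|^{s+1-q}$$
for all $t,t'$ and $p\ge1$, with the same bound for $Y$. If $s=\infty$, the paths lie in a known finite-dimensional space $\mathcal E\subset C^\infty[0,1]$.

**(B2)** For every $t\in[0,1]$, all $x,y>0$, and each pair $(\xi,\xi')$ among $(U(t),U'(t))$, $(V(t),V'(t))$ and $(U(t),V(t))$,
$$\mathbb E\big[W^5\,1\{|\xi|\le x,\ |\xi'|\le y\}\big]\le M\min(x,1)\min(y,1).$$

Conditions like (B2) are customary in the study of level crossings (Azaïs & Wschebor, 2009; Armentano et al., 2019). Extrema may be arbitrarily flat, close together and numerous. A centred Gaussian law with $C^3$ paths satisfies (B2), for some $M$, if the three pairs are nondegenerate at every $t$. Indeed, regression on the pair bounds $W$ by $C(|\xi|+|\xi'|)$ plus an independent variable, whose moments are bounded by Fernique's theorem.

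Set $\alpha=s/(2s+3)$, with $\alpha=1/2$ if $s=\infty$, and
$$v=J^{-\alpha},\qquad r_J=v/\sqrt{\log J}.$$
Here $v$ is the usual rate for estimating the derivative of one curve.

### 2.2 Estimation

We first replace the sign by an entire function. Let $\chi$ be real, even, infinitely differentiable and supported in $[-1/2,1/2]$, with $\chi(0)=1$, and set
$$S(z)=\frac1\pi\int\chi(\lambda)\frac{\sin\lambda z}{\lambda}\,d\lambda.$$

Next, add to each measurement $\sqrt{-1}$ times an independent $N(0,\sigma^2)$ variable. This known device removes the noise bias of entire functions (Stefanski, 1989; Lepski et al., 1999). For one subject, fit a polynomial of degree $q$ by least squares to the complex $X$-data within distance $h_l=2^{-l}J^{-1/(2s+3)}$ of $t$. Let $\hat U_l(t)$ be its derivative at $t$. If $s=\infty$, let every $\hat U_l$ be the derivative of the least squares fit in $\mathcal E$.

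For constants $\eta,\gamma>0$, put
$$\Lambda=1+\eta\log J,\qquad a=v/\sqrt\Lambda,\qquad D=\lceil\gamma\log_2(1/v)\rceil.$$
With $[w^k]$ denoting the $k$th Taylor coefficient at $w=0$, define
$$\hat S_X(t)=\sum_{k=0}^D[w^k]\,S\Big(a^{-1}\Big[\hat U_0(t)+\sum_{l=1}^Dw^l\{\hat U_l(t)-\hat U_{l-1}(t)\}\Big]\Big),\tag{1}$$
and define $\hat S_Y$ in the same way. Formula (1) keeps a product of corrections only if their levels add up to at most $D$. Truncations of this kind go back to Smolyak (1963), and Kerkyacharian and Picard (1996) combined resolutions to estimate a cubic functional. Here the truncation is what gives the exact logarithmic factor.

With $K=\lceil a^{-1/2}\rceil$, the subject-level estimates are
$$\tilde R=\operatorname{Re}\int_0^1\hat S_X\hat S_Y\,dt,\qquad \tilde N_X=\frac12\operatorname{Re}\sum_{k=1}^K\Big\{1-\hat S_X\Big(\frac{k-1}K\Big)\hat S_X\Big(\frac kK\Big)\Big\},$$
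and $\tilde Z=\tilde N_X+\tilde N_Y$. We take $\gamma=0.3$ in $\tilde R$ and $\gamma=0.05$ in $\tilde Z$. Let $\tilde\rho$ and $\tilde\zeta$ be their sample means over subjects, and let $\tilde\sigma_R$ and $\tilde\sigma_Z$ be their sample standard deviations.

## 3 Asymptotic properties

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or $J$.

**Theorem 1.** Fix a sufficiently small $\eta>0$, depending only on $s,M,\sigma,\chi$ and, if $s=\infty$, on $\mathcal E$.

(a) For all large $J$, uniformly in $n$ and $P\in\mathcal P(s,M)$,
$$\|\tilde\rho-\rho\|_2\le C(n^{-1/2}+r_J^{3/2}),\qquad \|\tilde\zeta-\zeta\|_2\le C(n^{-1/2}+r_J).$$

(b) Fix $P\in\mathcal P(s,M)$ and let $n\to\infty$. If $nr_J^3\to0$ and $\operatorname{Var}R>0$, then $\sqrt n(\tilde\rho-\rho)/\tilde\sigma_R$ is asymptotically standard normal. If $nr_J^2\to0$ and $\operatorname{Var}Z>0$, so is $\sqrt n(\tilde\zeta-\zeta)/\tilde\sigma_Z$.

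For the lower bounds, fix a centred Gaussian law $P_0\in\mathcal P(s,M)$ with reproducing kernel Hilbert space $\mathbb H$. For $0<\varepsilon\le1$, let
$$\mathcal N=\{P:\ |dP/dP_0-1|\le\varepsilon\}\subset\mathcal P(s,2M).$$
Estimators may depend on $P_0$ and $\varepsilon$. The next assumption says that one pair of extrema can be created on its own.

**(B3)** There are $(x_0,y_0)\in\mathbb H$ and $t_*\in(0,1)$ with $x_0'(t_*)=x_0''(t_*)=0$ and $x_0'''(t_*)y_0'(t_*)\ne0$. All other zeros of $x_0'y_0'$ are simple and lie in $(0,1)$.

The last assumption says that $v$ is the true rate for one curve under $P_0$.

**(B4)** For large $J$ and all $t$ in a fixed neighbourhood of $t_*$, $\operatorname{Var}_{P_0}\{U(t)\mid\text{data}\}\ge cv^2$, where the data are that subject's measurements.

Conditioning on the data adds the squared grid norm, divided by $\sigma^2$, to the squared norm of $\mathbb H$. Hence (B4) can be checked with the formula
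$$\operatorname{Var}_{P_0}\{U(t)\mid\text{data}\}=\max\Big\{\phi'(t)^2:\ \varphi=(\phi,\tilde\phi)\in\mathbb H,\ \|\varphi\|_{\mathbb H}^2+\sigma^{-2}\sum_j|\varphi(t_j)|^2\le1\Big\}.\tag{2}$$

**Theorem 2.** Assume (B3) and fix $B>0$. For all large $J$, all $n\le J^B$ and all estimators $\hat\rho$ and $\hat\zeta$,
$$\sup_{P\in\mathcal N}\mathbb E|\hat\rho-\rho|\ge c(n^{-1/2}+r^{3/2}),\qquad \sup_{P\in\mathcal N}\mathbb E|\hat\zeta-\zeta|\ge c(n^{-1/2}+r)$$
in each of the following cases:

(a) $r=(J\log J)^{-1/2}$;

(b) $r=r_J$, provided that $s<\infty$ and (B4) holds.

**Corollary 1.** Assume (B3), and let $J=J_n$ be any sequence.

(a) Error $O(n^{-1/2})$ uniformly over $\mathcal N$ requires $J\gtrsim n^{2/3}/\log n$ for $\rho$, and $J\gtrsim n/\log n$ for $\zeta$.

(b) Suppose also that $s=\infty$ or that (B4) holds. For $n\le J^B$, the orders in Theorem 1(a) are minimax over both $\mathcal N$ and $\mathcal P(s,2M)$. Over either class, root-$n$ estimation is possible if and only if $J\gtrsim(n^{2/3}/\log n)^{1/(2\alpha)}$ for $\rho$, and $J\gtrsim(n/\log n)^{1/(2\alpha)}$ for $\zeta$.

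Exact normality can change these conclusions.

**Proposition 1.** For all large $J$, both $\rho$ and $\zeta$ can be estimated with root mean squared error $C(n^{-1/2}+J^{-(s-1)/5})$, uniformly over the centred Gaussian laws in $\mathcal P(s,M)$. The second term is absent if $s=\infty$.

## 4 Examples

### 4.1 Trigonometric curves

In the simulation model of Chen et al. (2024, Section 4), $X$ and $Y$ are trigonometric polynomials of degree 45 with jointly nondegenerate centred Gaussian coefficients. Thus (B1) holds with $s=\infty$, (B2) holds, and $\mathbb H$ consists of all pairs of such polynomials. For (B3), put $\vartheta=2\pi(t-1/2)$ and take
$$x_0'=\cos\vartheta-\cos2\vartheta=(1-\cos\vartheta)(1+2\cos\vartheta),\qquad y_0'=\cos\vartheta.$$
If the law is known to be Gaussian, a bounded $J$ gives root-$n$ estimation. If the density of the coefficients may differ from the Gaussian one by 1%, the exact thresholds become $n^{2/3}/\log n$ and $n/\log n$.

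### 4.2 Matérn curves

Let $s>2$ be a non-integer. Let $X$ and $Y$ be independent centred stationary Gaussian processes with spectral density $(1+\lambda^2)^{-s-3/2}$. The increments of $X^{(q)}$ have variance $O(|t-t'|^{2(s+1-q)})$, so (B1) holds. The three pairs in (B2) are nondegenerate.

Each component of $\mathbb H$ is the Sobolev space of order $s+3/2$. Hence (B3) holds with $x_0'=(t-1/2)^2$ and $y_0'=1$. To check (B4), let $\phi_0$ be smooth and compactly supported, with $\phi_0'(0)=1$. For small $c$, the pair $(ch_0^{s+1}\phi_0\{(\cdot-t)/h_0\},0)$ is admissible in (2), and its first component has derivative $cv$ at $t$. Corollary 1(b) therefore applies.

## 5 Discussion

The laws that produce the terms $r^{3/2}$ and $r$ in Theorem 2 generate data whose total variation distance from the Gaussian data tends to zero. A preliminary test of normality therefore cannot justify using Proposition 1 in place of Theorem 1.

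Lemma 1 below shows that, under (B2), $Z$ is the number of extrema of $X$ plus that of $Y$. In these classes pGSF depends only on the two marginal laws.

The results do not cover $s\le2$, adaptation to $s$, or errors that are dependent or have unknown variance. The estimators were designed to establish attainable rates, and we have not studied their finite-sample performance.

## Appendix: Proofs

### A.1 Approximation without noise

The function $S$ is odd, and $S'$ is a Schwartz function with integral 2. For $k\ge1$, four integrations by parts in $S^{(k)}(x)=\pi^{-1}\int(\mathrm i\lambda)^{k-1}\chi(\lambda)e^{\mathrm i\lambda x}d\lambda$ give $|S^{(k)}(x)|\le Ck^42^{-k}\langle x\rangle^{-4}$. Taylor expansion then yields
$$|S(x+z)-\operatorname{sign}x|\le Ce^{|z|}\langle x\rangle^{-4},\qquad x\in\mathbb R,\ z\in\mathbb C.\tag{3}$$
Since $\langle\xi/x\rangle^{-2}=\int_0^\infty1\{|\xi|\le xu\}\,2(1+u)^{-3}du$, Assumption (B2) gives
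$$\mathbb E[W^5\langle\xi/x\rangle^{-2}]\le Mx,\qquad \mathbb E[W^5\langle\xi/x\rangle^{-2}\langle\xi'/y\rangle^{-2}]\le Mxy.\tag{4}$$

Let $N_X$ and $N_Y$ be the numbers of zeros of $U$ and $V$. Let $N^{(K)}$ be the number of sign changes in the sequence $U(k/K)$, $k=0,\dots,K$. Put $R_a=\int S(U/a)S(V/a)\,dt$.

**Lemma 1.** Let $P\in\mathcal P(s,M)$.

(a) Almost surely, the zeros of $U$ and $V$ are simple, distinct and interior. In particular, $Z=N_X+N_Y$.

(b) $\mathbb E|R_a-R|\le Ca^{3/2}$ for $0<a\le1$.

(c) $\mathbb E|N_X-N^{(K)}|\le CK^{-2}$ and $\|N_X-N^{(K)}\|_2\le CK^{-1/2}$ for every integer $K\ge1$. In particular, $\|Z\|_2\le C$.

*Proof.* (a) We use Bulinskaya's argument. If $W\le b$ and one of the pairs in (B2) vanishes at some $t$, that pair stays in $[-b\delta,b\delta]^2$ on an interval of length $\delta$. By Fubini's theorem and Markov's inequality, this has probability at most $Mb^2\delta$. Let $\delta\to0$ and then $b\to\infty$. By (B2), a zero at any fixed point also has probability zero.

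(b) Put $S_0=S-\operatorname{sign}$. Then
$$R_a-R=\int\{S_0(U/a)\operatorname{sign}V+S_0(V/a)\operatorname{sign}U+S_0(U/a)S_0(V/a)\}\,dt.$$
By (3) and (4), the last term has expected modulus $O(a^2)$. By symmetry it suffices to treat the first.

As $S_0$ is odd, $S_1(x)=\int_{-\infty}^xS_0$ satisfies $|S_1(x)|\le C\langle x\rangle^{-2}$. Let $Q=U'/(a+U'^2)$, so that $|Q|\le a^{-1/2}$ and $|Q'|\le W/(a+U'^2)$. We have
$$S_0(U/a)=\frac a{a+U'^2}S_0(U/a)+aQ\,\frac d{dt}S_1(U/a).$$
Integrating by parts between the zeros of $V$ gives
$$\Big|\int S_0(U/a)\operatorname{sign}V\,dt\Big|\le C\int W\langle U/a\rangle^{-2}\langle U'/\sqrt a\rangle^{-2}dt+C\sqrt a\sum_{t\in\{0,1\}\cup V^{-1}(0)}\langle U(t)/a\rangle^{-2}.$$
By (4), the integral and the endpoint terms contribute $O(a^{3/2})$ in expectation. The sum over the zeros of $V$ equals
$$\lim_{\delta\to0}\frac1{2\delta}\int\langle U/a\rangle^{-2}|V'|\,1\{|V|\le\delta\}\,dt.$$
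Its expectation is $O(a)$ by Fatou's lemma and (4).

(c) The difference $N^{(2K)}-N^{(K)}$ is twice the number of midpoints at which the sign of $U$ differs from its signs at both neighbours. At such a point Rolle's theorem gives $|U'|\le W/K$ and $|U|\le W/K^2$. The indicator of this event is at most $16W^4\langle K^2U\rangle^{-2}\langle KU'\rangle^{-2}$, so the event has probability $O(K^{-3})$.

There are $K$ midpoints, so the difference has $L^1$ norm $O(K^{-2})$ and $L^2$ norm $O(K^{-1/2})$. Sum over $K,2K,4K,\dots$ and use (a). The last claim is the case $K=1$, applied to both curves. ∎

### A.2 Proof of Theorem 1

A superscript $\circ$ denotes a quantity computed with both the real and the imaginary errors set to zero. Given the curves, (1) is an entire function of the complex error vector, with at most exponential growth. The same is true of a product of two such expressions. The law of the error vector is invariant under multiplication by $e^{\mathrm i\vartheta}$. The mean value property therefore gives
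$$\mathbb E(\tilde R\mid X,Y)=\tilde R^\circ,\qquad \mathbb E(\tilde Z\mid X,Y)=\tilde Z^\circ.\tag{5}$$

**Lemma 2.** There are variables $\Xi_X(t)\ge1$ such that
$$|\hat S_X^\circ-S(U/a)|\le v^{2\gamma}\,\Xi_X\langle U/a\rangle^{-4},\qquad |\hat S_X-\operatorname{sign}U|\le v^{-1.6\gamma}\,\Xi_X\langle U/a\rangle^{-4}$$
at every $t$. Moreover, $\|\Xi_X(t)\|_p\le Ce^{Cp\Lambda}$ for $p\ge1$, with $C$ independent of $t$, $p$ and $\eta$. The same holds for $Y$.

*Proof.* Let $s<\infty$. For $l\le D$ we have $Jh_l\to\infty$. The local polynomial weights then reproduce derivatives of polynomials of degree $q$, have absolute sum $O(h_l^{-1})$, and have sum of squares $O\{(Jh_l^3)^{-1}\}$. These standard bounds follow from the equivalence of the discrete and continuous $L^2$ norms of polynomials on the window; compare Tsybakov (2009, Section 1.6). Taylor's formula with integral remainder and (B1) give
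$$\|\hat U_l^\circ-U\|_p\le C\sqrt p\,v2^{-sl},\qquad \|\hat U_l-U\|_p\le C\sqrt p\,v2^{3l/2}.\tag{6}$$
If $s=\infty$, the first norm is zero and the second is at most $C\sqrt p\,v$.

Put $d_0=(\hat U_0-U)/a$ and $d_l=(\hat U_l-\hat U_{l-1})/a$ for $1\le l\le D$. Put also $d_{D+1}^\circ=(U-\hat U_D^\circ)/a$, and
$$T=\sum_{l=0}^{D+1}4^l|d_l^\circ|+\sum_{l=0}^D3^{-l}|d_l|.$$
Since $4<2^s$ and $2^{3/2}<3$, (6) gives $\|T\|_p\le C\sqrt{p\Lambda}$ for all $p\ge1$. Hence $\|e^T\|_p\le Ce^{Cp\Lambda}$.

Consider the entire function
$$F(w)=S\Big(U/a+\sum_{l=0}^{D+1}w^ld_l^\circ\Big)-\operatorname{sign}U.$$
The $d_l^\circ$ sum to zero, so $F(1)=S(U/a)-\operatorname{sign}U$. The coefficients of $F$ up to degree $D$ sum to $\hat S_X^\circ-\operatorname{sign}U$. On $|w|=4$, (3) gives $|F|\le Ce^T\langle U/a\rangle^{-4}$. By Cauchy's estimate, the moduli of the remaining coefficients sum to at most $C4^{-D}e^T\langle U/a\rangle^{-4}$.

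Applying Cauchy's estimate on $|w|=1/3$ to the function built from $d_0,\dots,d_D$ gives $|\hat S_X-\operatorname{sign}U|\le C3^De^T\langle U/a\rangle^{-4}$. Finally, $4^{-D}\le v^{2\gamma}$ and $3^D\le3v^{-1.6\gamma}$. Take $\Xi_X=Ce^T$. ∎

Let $\Pi$ be a product of at most four of the variables $\Xi$. Suppose that $0\le G\le1$ and $\mathbb E(W^5G)\le Ca^k$ with $k\le2$. Hölder's inequality with $p=1000$ gives
$$\mathbb E(\Pi W^4G)\le\|\Pi\|_p\{\mathbb E(W^5G)\}^{1-1/p}\le CJ^{C\eta}a^{k-0.002}\le Ca^kv^{-0.01},\tag{7}$$
provided that $\eta$ is small enough. This is the only restriction on $\eta$.

*Synchronization.* Here $\gamma=0.3$. By Lemma 2,
$$|\tilde R^\circ-R_a|\le Cv^{0.6}\int\Xi_X\Xi_Y\{\langle U/a\rangle^{-2}+\langle V/a\rangle^{-2}\}\,dt.$$
By (4) and (7), the expectation is at most $Cav^{0.59}\le Ca^{3/2}$. With (5) and Lemma 1(b), this gives $|\mathbb E\tilde R-\rho|\le Ca^{3/2}$.

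Next expand $\hat S_X\hat S_Y-\operatorname{sign}(UV)$ into two terms linear in the errors of the signs and the product of those errors. Lemma 2, (4) and (7) give
$$\mathbb E(\tilde R-R)^2\le C(av^{-0.97}+a^2v^{-1.93})\le Cv^{0.03}.$$

*Fluctuation.* Here $\gamma=0.05$. Write $U_k=U(k/K)$, $U_k'=U'(k/K)$ and $s_k=\operatorname{sign}U_k$. Taylor's formula gives $|U_{k\pm1}-U_k\mp U_k'/K|\le Wa/2$. Since $K\le2a^{-1/2}$, it follows that
$$\langle U_k'/\sqrt a\rangle\le3W\langle U_k/a\rangle\langle U_{k-1}/a\rangle.$$
If $s_{k-1}=s_{k+1}$, then $|U_k'|/K\le|U_k|+Wa/2$, and the last factor can be omitted. Put
$$\Theta_k=W^2\langle U_k/a\rangle^{-2}\langle U_k'/\sqrt a\rangle^{-2}.$$
Then both $\langle U_k/a\rangle^{-4}\langle U_{k-1}/a\rangle^{-4}$ and $\langle U_k/a\rangle^{-4}|s_{k-1}+s_{k+1}|$ are at most $18\Theta_k$.

Suppose that $y_k=s_k+\Delta_k$, where $|\Delta_k|\le A_k\langle U_k/a\rangle^{-4}$ and $A_k\ge1$. We have
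$$\sum_{k=1}^K(y_{k-1}y_k-s_{k-1}s_k)=\Delta_0s_1+\Delta_Ks_{K-1}+\sum_{k=1}^{K-1}\Delta_k(s_{k-1}+s_{k+1})+\sum_{k=1}^K\Delta_{k-1}\Delta_k.$$
Since $N^{(K)}=\frac12\sum_k(1-s_{k-1}s_k)$, it follows that
$$\Big|\frac12\sum_{k=1}^K(1-y_{k-1}y_k)-N^{(K)}\Big|\le|\Delta_0|+|\Delta_K|+C\sum_{k=1}^KA_{k-1}A_k\Theta_k.\tag{8}$$

First take $y_k=\hat S_X^\circ(k/K)$ and $A_k=C+v^{0.1}\Xi_X(k/K)$. By (4) and (7), the right side of (8) has expectation at most $C(a+Ka^{3/2})\le Ca$.

Then take $y_k=\hat S_X(k/K)$ and $A_k=v^{-0.08}\Xi_X(k/K)$. The right side now has $L^2$ norm at most
$$C(a^{1/2}+Ka^{3/4})v^{-0.165}\le Cv^{0.085}.$$
With (5) and Lemma 1(a) and (c), we obtain $|\mathbb E\tilde Z-\zeta|\le Ca$ and $\mathbb E(\tilde Z-Z)^2\le Cv^{0.03}$.

*Conclusion.* The variances of $\tilde R$ and $\tilde Z$ are bounded and $a\asymp r_J$, which proves (a). Under the conditions of (b), the mean and the variance of $n^{-1/2}\sum_i(\tilde R_i-R_i)$ tend to zero. The sample standard deviations of the $\tilde R_i$ and of the $R_i$ differ by at most $\{(n-1)^{-1}\sum_i(\tilde R_i-R_i)^2\}^{1/2}=o_p(1)$. The central limit theorem for the $R_i$ gives the claim. The argument for $Z$ is the same. ∎

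### A.3 Proof of Theorem 2

In case (a), redefine $v=J^{-1/2}$. In both cases put $\omega^2=10(B+1)\log J$, so that $r\asymp v/\omega$. The symbol $\mathbb E_0$ denotes expectation under $P_0$.

Fix $0<\beta<\min(1,s-2)$. Let $\mathbb B$ be the closure of the smooth pairs in the Hölder norm of order $3+\beta$. By (B1) and Kolmogorov's continuity theorem, $P_0$ is a Gaussian measure on this separable Banach space. We use three standard facts (Bogachev, 1998):

- $\mathbb H$ embeds continuously in $\mathbb B$.
- Every ball centred at a point of $\mathbb H$ has positive probability.
- For nonzero $\varphi\in\mathbb H$, the random pair is $f=f^\perp+\theta\varphi$, where $\theta\sim N(0,\|\varphi\|_{\mathbb H}^{-2})$ is a measurable linear functional of $f$ and is independent of $f^\perp$.

**Step 1: geometry near a double zero.** Put $f_0=(x_0,y_0)$. Replacing $f_0$ by $-f_0$ and $Y$ by $-Y$ if necessary, assume that $x_0'''(t_*)>0$ and $y_0'(t_*)>0$. Choose a small closed interval $I$ centred at $t_*$, and then a small $\delta>0$. By (B3), every $f=(x,y)$ in the ball $\mathcal O=\{\|f-f_0\|_{\mathbb B}\le2\delta\}$ then has the following properties, where $u=x'$.

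- On $I$ we have $y'>0$ and $c\le u''\le C$.
- The function $u$ is positive at the ends of $I$, and $u'$ vanishes at an interior point $t_f$ of $I$.
- Outside $I$, the zeros of $x'y'$ are simple and constant in number. They are Lipschitz functions of $(x',y')$ in the supremum norm.

Let $m(f)=\min_Ix'$, which is a concave function on $\mathbb B$. On $\mathcal O$,
$$Z(f)=Z_0+2\cdot1\{m(f)<0\},\qquad R(f)=R_0(f)-2\operatorname{Leb}\{t\in I:u(t)<0\},\tag{9}$$
where $Z_0$ is constant and $R_0$ is Lipschitz in the supremum norm of $(x',y')$.

**Step 2: directions that the data barely see.** For each $\tau$ near $t_*$ there is $\varphi=(\phi,\tilde\phi)\in\mathbb H$ with
$$\|\varphi\|_{\mathbb H}\le1,\qquad\sum_j|\varphi(t_j)|^2\le\sigma^2,\qquad\|\varphi\|_{\mathbb B}\le J^{-c},\tag{10}$$
$$\phi'(\tau)\ge cv,\qquad\|\varphi'\|_\infty\le Cv,\qquad\|\phi''\|_\infty\le J^{-c}\sqrt v.\tag{11}$$
In case (a), take $\varphi=cv\,\mathbb E_0\{fU(\tau)\}$ with $c$ small. The variance of $U(\tau)$ is bounded below by (B2).

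In case (b), take the maximizer in (2) at $\tau$, with $\phi'(\tau)>0$. By (6), the conditional variances of $U(t)$ and $V(t)$ are $O(v^2)$ for all $t$. Formula (2) and its analogue for $V$ then give $\|\varphi'\|_\infty\le Cv$. Together with the grid bound, this gives $\|\varphi\|_\infty\le Cv$.

Every element of the unit ball of $\mathbb H$ has the form $\mathbb E_0(f\xi)$ with $\|\xi\|_2\le1$. Hence (B1) bounds the Hölder seminorm of order $s$ of $\varphi'$. Interpolation between Hölder norms gives $\|\phi''\|_\infty\le Cv^{1-1/s}$ and $\|\varphi\|_{\mathbb B}\le Cv^{1-(2+\beta)/s}$. As $s>2+\beta$, this proves (10) and (11).

**Step 3: many lines pass through a double zero.** Write $f=f^\perp+\theta\varphi$, where $\theta$ has standard deviation $\nu\ge1$ and density $p_\nu$. Let
$$\mathcal A=\{\|f-f_0\|_{\mathbb B}\le\delta,\ |u(\tau)|\le v,\ |u'(\tau)|\le\sqrt v,\ |\theta|\le C_1\nu\}.$$
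We claim that $P_0(\mathcal A)\ge cv^{3/2}$ for a suitable $C_1$, uniformly over $\tau$ in a fixed closed interval $I'$ around $t_*$ that lies in the interior of $I$.

Regress on $\xi=(u(\tau),u'(\tau))$, which is uniformly nondegenerate by (B2). This gives $f=\bar f+L\xi$ and $\theta/\nu=\bar\theta+L'\xi$. The maps $L$ and $L'$ are uniformly bounded, $(\bar f,\bar\theta)$ is independent of $\xi$, and $\operatorname{Var}\bar\theta\le1$.

Since $x_0'(t_*)=x_0''(t_*)=0$, we have $\|\bar f-f_0\|_{\mathbb B}\le\delta/2$ whenever $f$ is close enough to $f_0$ and $\tau$ is close enough to $t_*$. This event therefore has probability at least some $2c_0>0$. Choose $C_1$ so that $P_0(|\bar\theta|>C_1/2)\le c_0$. Independently, $\xi$ falls in the required rectangle with probability at least $cv^{3/2}$. The claim follows.

For $f\in\mathcal A$, Step 1 gives $|t_f-\tau|\le C\sqrt v$ and $|m(f)|\le Cv$. For $|z|\le2\omega$, (10) shows that $f+z\varphi\in\mathcal O$. By (11), the minimizer moves by at most $C\omega\|\phi''\|_\infty=o(\sqrt v)$. Hence
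$$|t_{f+z\varphi}-\tau|\le C\sqrt v,\qquad\frac d{dz}m(f+z\varphi)=\phi'(t_{f+z\varphi})\ge cv.\tag{12}$$
So $m(f+z\varphi)$ vanishes at some $|z|\le C$.

Call the line $f^\perp+\mathbb R\varphi$ *good* if it meets $\mathcal A$. A concave function has at most one zero with positive slope. Each good line thus has a well-defined point $f^*=f^\perp+\theta^*\varphi$ at which $m$ crosses zero upwards, and $|\theta^*|\le C\nu$. The part of the line in $\mathcal A$ satisfies $|\theta-\theta^*|\le C$. Since $p_\nu\le1/\nu$,
$$\nu^{-1}P_0(\text{good})\ge cP_0(\mathcal A)\ge cv^{3/2}.\tag{13}$$

**Step 4: the perturbation.** As in lower bounds for scalar deconvolution (Fan, 1991), we use a rapid oscillation. Here its phase is fixed separately on each line, by $\theta^*$. Put
$$\psi(z)=e^{-2z^2}\sin(\omega z)\,1\{|z|\le\omega\},\qquad g_\tau(f)=1\{\text{good}\}\,\frac{\psi(\theta-\theta^*)}{\nu p_\nu(\theta)}.$$
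We have $\{\nu p_\nu(\theta^*+z)\}^{-1}\le Ce^{z^2}$, so $|g_\tau|\le C$. For every integrable $F$,
$$\mathbb E_0(g_\tau F)=\nu^{-1}\,\mathbb E_0\Big[1\{\text{good}\}\int F(f^*+z\varphi)\psi(z)\,dz\Big].\tag{14}$$
In particular $\mathbb E_0g_\tau=0$, because $\psi$ is odd.

Let $g=\sum_\tau g_\tau$, where $\tau$ runs over a grid in $I'$ with spacing $\sqrt v$. The number of terms is of order $v^{-1/2}$. By (12), $g_\tau(f)\ne0$ implies that $f\in\mathcal O$ and $|t_f-\tau|\le C\sqrt v$. Only boundedly many terms are therefore nonzero at any $f$, and $|g|\le C_2$. Consequently the laws
$$dP_\pm=(1\pm\varepsilon g/C_2)\,dP_0$$
belong to $\mathcal N$.

**Step 5: the data do not detect the perturbation.** Let $\mathbf b$ be the vector of grid values of $\varphi$, so that $|\mathbf b|\le\sigma$. Given $f=f^*+z\varphi$, the data minus the grid values of $f^*$ have the law of $(z+e)\mathbf b+\mathbf e$. Here $e\sim N(0,1)$ and $\mathbf e\sim N(0,\sigma^2\mathrm{Id}-\mathbf b\mathbf b^\top)$ are independent.

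Let $p_1$ be the standard normal density. Markov kernels contract total variation. By (14), the signed law of one subject's data induced by $g_\tau\,dP_0$ therefore has norm at most $\int|\psi*p_1|$. Completing the square gives
$$\Big|\int e^{-2z^2+\mathrm i\omega z}p_1(y-z)\,dz\Big|=5^{-1/2}e^{-2y^2/5-\omega^2/10}.$$
Truncation at $|z|=\omega$ adds at most $Ce^{-2\omega^2}$ in $L^1$. Hence $\int|\psi*p_1|\le CJ^{-B-1}$.

Sum over $\tau$ and over subjects. The laws of the full data under $P_+$, $P_-$ and $P_0$ are then within total variation distance $Cnv^{-1/2}J^{-B-1}=o(1)$ of each other.

**Step 6: the targets move.** We use the classical asymptotics of Fourier integrals (Erdélyi, 1956, Section 2.8): for $b\in\{1,3/2\}$,
$$\int_0^\infty z^{b-1}e^{-2z^2}\sin(\omega z)\,dz\sim\Gamma(b)\sin(\pi b/2)\,\omega^{-b}\qquad(\omega\to\infty).\tag{15}$$
The part of the integral beyond $z=\omega$ is negligible.

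On a good line, (9) and (12) give $Z(f^*+z\varphi)=Z_0+2\cdot1\{z<0\}$ for $|z|\le\omega$. Therefore
$$\int Z(f^*+z\varphi)\psi(z)\,dz=-\{2+o(1)\}/\omega.\tag{16}$$

For $R$, let $u^*$ be the derivative of the first component of $f^*$, and let $\bar t=t_{f^*}$. Then $u^*(t)\ge c(t-\bar t)^2$ on $I$. The set $\{t\in I:u^*+z\phi'<0\}$ is empty for $0\le z\le\omega$. For $-\omega\le z<0$ it lies within distance $C\sqrt{\omega v}$ of $\bar t$. On that range, the Hölder bound on $\mathcal O$ and (11) give
$$u^*(t)=\tfrac12u^{*\prime\prime}(\bar t)(t-\bar t)^2\{1+O(J^{-c})\},\qquad\phi'(t)=\phi'(\bar t)\{1+O(J^{-c})\}.$$
The set thus has length $\kappa\sqrt{v|z|}\{1+O(J^{-c})\}$, where $\kappa^2=8\phi'(\bar t)/\{vu^{*\prime\prime}(\bar t)\}\in[c,C]$.

The term $R_0$ varies by $O(\omega v)$ on this segment of the line. Since $\omega$ is logarithmic in $J$, both error terms contribute $o(\sqrt v\,\omega^{-3/2})$. By (9) and (15), uniformly over good lines,
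$$\int R(f^*+z\varphi)\psi(z)\,dz=\{\sqrt{\pi/2}+o(1)\}\,\kappa\sqrt v\,\omega^{-3/2}.\tag{17}$$

Insert (16) and (17) in (14), use (13), and sum over $\tau$. This gives
$$\mathbb E_0(gZ)\le-cv/\omega,\qquad\mathbb E_0(gR)\ge c(v/\omega)^{3/2}.$$
Le Cam's two-point inequality bounds the maximal absolute risk below by $\frac12\Delta(1-\mathrm{TV})$. Here $\Delta$ is the difference of the two targets and $\mathrm{TV}$ is the total variation distance of the two data laws. With Step 5, this gives the terms $r$ and $r^{3/2}$.

Finally, fix the function $g$ constructed for one large value of $J$, and use the densities $1\pm c\varepsilon n^{-1/2}g$. Both targets differ by a nonzero constant times $n^{-1/2}$. For small $c$, the chi-squared divergence per subject is at most $1/(10n)$, even if the curves are observed completely. The same inequality gives the term $n^{-1/2}$. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

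*Proof of Corollary 1.* The minimax orders follow from Theorems 1 and 2, using Theorem 2(a) when $s=\infty$. The condition $r_J^{3/2}\lesssim n^{-1/2}$ is equivalent to $J^{2\alpha}\log J\gtrsim n^{2/3}$, and $r_J\lesssim n^{-1/2}$ is equivalent to $J^{2\alpha}\log J\gtrsim n$. For $J\ge\sqrt n$, the thresholds follow by taking $B=2$, with $\alpha$ replaced by $1/2$ in part (a).

If $J<\sqrt n$, replace $J$ by a multiple of it in $[\sqrt n,2\sqrt n]$. This only adds observations, and Theorem 2(a) still excludes the root-$n$ rate. ∎

*Proof of Proposition 1.* Let $\Sigma(t)$ be the covariance matrix of $(U,U',V,V')(t)$. Assumption (B2) bounds its entries from above and the determinants of the three relevant $2\times2$ blocks from below. The arcsine formula and the Kac–Rice formula (Azaïs & Wschebor, 2009, Theorem 3.2) give
$$\rho=\frac2\pi\int\arcsin\operatorname{corr}(U,V)\,dt,\qquad\mathbb EN_X=\frac1\pi\int\frac{\{\det\operatorname{Cov}(U,U')\}^{1/2}}{\operatorname{Var}U}\,dt,$$
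and similarly for $N_Y$. The integrands are Lipschitz functions of $\Sigma(t)$ on the resulting compact set. Extend them to Lipschitz functions on all matrices.

Estimate $(U,U',V,V')(t)$ from the real data by local polynomials of degree $q$ with bandwidth $J^{-1/5}$. The noise-free error is $O(J^{-(s-1)/5})$ in $L^2$, and the noise covariance is known and bounded. If $s=\infty$, use least squares in $\mathcal E$, which has no noise-free error. The empirical second moment matrix minus the noise covariance estimates $\Sigma(t)$ at the stated rate, uniformly in $t$. Substituting it in the integrals completes the proof. ∎
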